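# How Many Chances to Stop Thinking Are Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that runs an anytime algorithm on a stream of iid tasks can usually consider stopping at only a few *exits*. We ask how many exits are needed to keep a fraction $c$ of the reward per unit time of the best unrestricted stopping policy. We assume that the expected reward of the current answer is a submartingale in $[1/m,1]$ with $m\ge2$, as it is for a Bayes decision among $m$ classes, and that an exit may use everything computed so far. Writing $c=x/(e^x-1)$, we show that the worst-case answer is $(2+\ln(m-1))/x$, up to an additive $O(1+\log\frac1{1-c})$ that does not depend on $m$. For two classes, $K$ exits lose at most a fraction $1/K$ of the optimal rate, and this is asymptotically sharp. We also find the exact worst-case fractions kept by a fixed deadline and by policies that watch only the confidence. For two classes these are about 73.2% and 76.8%.

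## 1. Introduction and Motivation

Suppose a mail sorter has a zip-code reader whose guess improves the longer it runs. Ideally the sorter would reconsider at every instant whether the current envelope deserves more work. However, each opportunity to stop must be built. It needs code that turns an unfinished computation into an answer, and a stopping rule whose parameters must be learned. The designer therefore provides only a few.

Póczos et al. (2009) study how to learn a stopping policy that maximizes reward per unit time once these opportunities are given. Their sorter has 4 stages and their face detector has 22. We ask the question that comes first: how many should there be?

One might expect the answer to depend on how long the algorithm can run, or on how irregularly it makes progress. We show that, when further thinking never hurts in conditional expectation, a bound exists that depends on neither. For a problem with $m$ classes, the number of exits needed to guarantee a fraction $c=x/(e^x-1)$ of the optimal rate is

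$$\frac{2+\ln(m-1)}{x}+O\Big(1+\log\frac1{1-c}\Big).$$

For five-digit zip codes, the number that guarantees 90% is between 55 and 66.

This count assumes that an exit sees the whole state of the computation. Practical cascades often see only a confidence score, so we also determine exactly what that restriction can cost. For large $m$, watching the confidence continuously guarantees about $\sqrt{2/m}$ of the optimal rate, asymptotically the same as a fixed deadline. Two fully informed exits already guarantee order $m^{-1/3}$.

Section 2 gives the model, and Section 3 derives the bounds and applies them to the two motivating tasks. First we compare with earlier work.

**Related work:** Hansen and Zilberstein (2001) use dynamic programming to decide when to monitor an anytime algorithm with a known performance model. Barlow et al. (1963) and Keller (1974) schedule inspections of a system that fails at a random time. Keller's square-root rule suggested one step in Section 3.3. Our bounds concern reward per unit time, and hold for every quality process that satisfies our assumption.

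Lorden (1983) shows that three stages are asymptotically efficient for testing hypotheses in an exponential family, and Perchet et al. (2016) bound the number of batches needed in bandit problems. Both use iid observations, whereas the evidence produced by a computation may arrive in any pattern. The first part of our schedule is a randomly shifted geometric sequence, a standard device in online bidding (Chrobak et al., 2008).

The closest distribution-free result we know is by Ma and Tzamos (2023). They minimize elapsed time plus a supermartingale loss, and extend the $e/(e-1)$ ski-rental guarantee of Karlin et al. (1994) to that setting. Section 3.5 adapts their clock to the ratio criterion. They do not limit the number of exits, and we know of no earlier matching bounds on that number for reward rate.

## 2. Formal Definition of the Problem

Since the instances are iid, we describe just one. It costs a fixed overhead $\tau_0>0$, after which thinking starts. Let $\mathcal F_t$ contain everything computed after thinking for time $t\ge0$; this filtration satisfies the usual conditions. Let $a_t$, the *confidence*, be the expected reward given $\mathcal F_t$ of the answer available at time $t$.

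Throughout, we assume that **$(a_t)$ is a càdlàg submartingale with values in $[1/m,1]$**, for a real number $m\ge2$. This holds if there are $m$ classes, a correct answer earns 1, a wrong one earns 0, and we report the most probable class. In that case $a_t$ is the maximum of $m$ martingales that sum to one.

A policy is a stopping time $T$ with finite mean. As in Póczos et al. (2009), its reward rate is

$$\rho(T)=\frac{\mathbb E[a_T]}{\tau_0+\mathbb E[T]}.$$

Let $\rho^*$ be the supremum over all policies. A policy has $K$ exits if it takes values in a fixed set of at most $K$ times. The final forced stop counts as an exit, and so does time 0 if it is used. Let $\rho_K$ be the supremum over such policies, with the exit times chosen to suit the problem. We study

$$c_K(m)=\inf\frac{\rho_K}{\rho^*},\qquad N(c,m)=\min\{K:c_K(m)\ge c\},$$

where the infimum is over all problems that satisfy our assumption.

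A sequence of subroutines with fixed durations is the special case of a piecewise constant filtration. There, an exit inside a subroutine can be moved back to its start. The hard problems below have bounded duration, so restricting them to a fine finite grid changes the reference policy's rate arbitrarily little and cannot help the restricted policies. The worst-case bounds therefore also hold for systems with finitely many stages.

It is convenient to put

$$w=\frac1{m-1},\qquad z_t=\frac{ma_t-1}{m-1}\in[0,1],$$

so that $a_t$ is a constant multiple of $w+z_t$. For a target $c\in(0,1)$, define $\varepsilon$, $b$ and $x>0$ by

$$\varepsilon=1-c,\qquad b=\frac{\varepsilon w}{c},\qquad c=\frac{x}{e^x-1}.$$

From $1+x/2\le(e^x-1)/x\le e^x$ and $c+x/2=(x/2)\coth(x/2)\ge1$, we have

$$ce^x=c+x,\qquad \varepsilon\le \frac x2\le\frac\varepsilon c,\qquad \frac1c\le e^x. \tag{1}$$

Given a reference policy $\sigma$, we choose the unit of time so that $\tau_0+\mathbb E[\sigma]=w+\mathbb E[z_\sigma]$. Then $\rho(T)\ge c\rho(\sigma)$ if and only if

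$$\mathbb E[z_T-cT]+cb\ \ge\ c\,\mathbb E[z_\sigma-\sigma]. \tag{2}$$

To build a hard problem we reverse this, choosing $z$ and $\sigma$ first and setting $\tau_0=w+\mathbb E[z_\sigma-\sigma]$. Suppose that

$$\mathbb E[z_\sigma-\sigma]\ge b\quad\text{and}\quad \mathbb E[z_T]\le c\,\mathbb E[T]. \tag{3}$$

Then $\delta=c\tau_0-w\ge0$, and $c(\tau_0+\mathbb E[T])\ge w+\mathbb E[z_T]+\delta$. As $w+\mathbb E[z_T]\le2$, we get $\rho(T)/\rho^*\le 2c/(2+\delta)$. This is at most $c$, and strictly less when the first inequality in (3) is strict.

## 3. Stopping with Few Exits

### 3.1. Rounding a Policy

Take any policy $\sigma$ and a finite set of exits whose largest element, the *deadline*, is $D$. Let $T$ be the first exit at or after $\sigma$ if $\sigma\le D$, and let $T=D$ otherwise. This is a stopping time. Optional sampling on $\{\sigma\le D\}$, together with $z\ge0$ elsewhere, gives

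$$\mathbb E[z_T]\ge\mathbb E[z_\sigma 1\{\sigma\le D\}].$$

Now draw the exit set at random, independently of the instance. Write

$$G(s)=\mathbb P(D\ge s),\qquad h(s)=\mathbb E[T\mid\sigma=s]-s.$$

Averaged over the exit set, the left side of (2) minus its right side is at least

$$\mathbb E\big[z_\sigma(G(\sigma)-c)+c(b-h(\sigma))\big].$$

If this is nonnegative, some fixed exit set satisfies (2). Since $\sigma$ was arbitrary, we have a criterion that no longer mentions the thinking process:

**Proposition 1.** *Suppose a random set of at most $K$ exits satisfies*

$$z\,(G(s)-c)+c\,(b-h(s))\ge0\qquad\text{for all } s\ge0,\ z\in[0,1]. \tag{4}$$

*Then $c_K(m)\ge c$.*

### 3.2. Where to Put the Exits

Our schedule has two parts. The early exits are geometrically spaced, to limit the time wasted on instances that $\sigma$ quickly abandons. The later ones thin out faster, and a random deadline saves enough time to pay for the resulting delay.

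Let $s_1=1-w$, $u_1=\ln(m-1)/x$ and $u_2=u_1+c/\varepsilon$. Define the continuous increasing function

$$g(u)=\begin{cases}w(e^{xu}-1), & 0\le u\le u_1,\\ s_1-2\ln\big(1-\varepsilon(u-u_1)\big), & u_1\le u<u_2+1.\end{cases}$$

Let $D\ge0$ have distribution function

$$v(s)=\min\{1,\ \varepsilon e^{(s-s_1)_+/2}\},\qquad s\ge0.$$

Thus $D=0$ with probability $\varepsilon$, and $D$ never exceeds $s_2=g(u_2)=s_1+2\ln(1/\varepsilon)$. Independently, draw $U$ uniformly from $[0,1)$. The exits are $D$ and those of $g(U),g(1+U),\dots$ that lie below $D$. There are at most $\lceil u_2\rceil+1$ of them.

Since $G(s)-c\ge\varepsilon-v(s)$ and $v(s)\ge\varepsilon$, condition (4) will follow from

$$h(s)\le \varepsilon w-\frac{v(s)-\varepsilon}{c}. \tag{5}$$

For $s=g(u)<s_2$, the first number of the form $j+U$ at or above $u$ is uniform on $[u,u+1)$. Separating the cases $D>s$ and $D\le s$ gives

$$h(s)\le(1-v(s))\,d(s)-\int_0^s v,\qquad d(s)=\int_0^1\big(g(u+t)-g(u)\big)\,dt. \tag{6}$$

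We check (5) in three ranges.

*Case $s\le s_1$.* For $t\in[0,1]$, convexity and (1) give $-\ln(1-\varepsilon t)\le t\ln(1/c)\le xt$. Hence

$$g'(u_1+t)=\frac{2\varepsilon}{1-\varepsilon t}\le xe^{xt}.$$

It follows that $g(u)\le w(e^{xu}-1)$ on all of $[0,u_1+1]$. Therefore

$$d(s)\le(s+w)\int_0^1(e^{xt}-1)\,dt=(s+w)\frac\varepsilon c.$$

Here $v=\varepsilon$, so (6) gives $h(s)\le\varepsilon w$, which is (5).

*Case $s_1<s<s_2$.* Write $v=v(s)=\varepsilon/(1-\varepsilon(u-u_1))$. Then $g(u+t)-g(u)=-2\ln(1-vt)$, so

$$d(s)=\sum_{k\ge1}\frac{2v^k}{k(k+1)}\le\int_0^v\frac{dr}{1-r}\le\frac\varepsilon c+\frac{v-\varepsilon}{1-v}.$$

The integral subtracted in (6) equals $\varepsilon s_1+2(v-\varepsilon)=2v-\varepsilon-\varepsilon w$. Thus

$$h(s)\le\frac{\varepsilon(1-v)}c-v+\varepsilon w=\varepsilon w-\frac{v-\varepsilon}c.$$

*Case $s\ge s_2$.* Now $T=D$, so $h(s)=-\int_0^sv\le-(2-\varepsilon-\varepsilon w)\le\varepsilon w-1$. This is (5) with $v=1$.

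Proposition 1 now yields our upper bound:

**Proposition 2.** *For all $m\ge2$ and $c=x/(e^x-1)\in(0,1)$,*

$$N(c,m)\le\Big\lceil\frac{\ln(m-1)}x+\frac c{1-c}\Big\rceil+1.$$

### 3.3. Problems That Need Many Exits

In our hard problems the algorithm is silent until a bounded random time $S$. It then either finds the correct answer or reports that the instance is unreadable. For integer $m$, this is classification of a uniformly distributed label.

Let $Q(t)=\mathbb P(S>t)$, with $Q(0)=1$. We generate $S$ from a uniform variable $\xi$, so that $S>t$ exactly when $\xi<Q(t)$, and call the instance readable when $\xi\le\pi$. The parameter $\pi$ will be chosen below. Set $z_t=1$ if $S\le t$ and the instance is readable, and $z_t=0$ otherwise. The reference policy $\sigma=S$ has

$$\mathbb E[z_\sigma-\sigma]=\pi-\int_0^\infty Q.$$

While the algorithm is silent, a $K$-exit policy passes through a fixed sequence of exits $t_1<\dots<t_k$, with $k\le K$, and stops at the last one. With $t_0=0$, it therefore satisfies

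$$\mathbb E[z_T]\le(\pi-Q(t_k))_+,\qquad \mathbb E[T]\ge C:=\sum_{j=1}^k(t_j-t_{j-1})\,Q(t_{j-1}).$$

By (3), we obtain $c_K(m)<c$ if we can arrange that

$$\pi>b+\int_0^\infty Q\qquad\text{and}\qquad Q(t_k)+cC\ge\pi\ \text{ for every such sequence.} \tag{7}$$

These conditions force $0<\pi\le1$, as the single exit $t_1=0$ shows. In checking them we may assume that no exit lies beyond the support of $S$. Indeed, we can move the first such exit back to the end of the support and drop the others, without increasing $C$.

Put $\eta=x-\varepsilon=c+x-1$. By (1),

$$\varepsilon\le \frac x2\le\eta\le\frac x2(1+\varepsilon)\le\frac x2\Big(1+\frac x2\Big). \tag{8}$$

Take $\beta>0$ and $\ell\ge0$ related by $e^{-\ell}=\beta(c+x)$. We begin the distribution with

$$Q(t)=\frac\beta{t+\beta}\qquad\text{for }0\le t<s_0:=\beta(e^\ell-1),$$

so that $\int_0^{s_0}Q=\beta\ell$. On $[0,s_0]$ define the potential $\Phi(t)=e^{-\ell}\ln(1+t/\beta)$.

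Consider a step $t<t'\le s_0$, and let $\Delta=\ln\frac{t'+\beta}{t+\beta}$. Its contribution to $cC$ is $c\beta(e^\Delta-1)$. Bounding this below by its tangent at $\Delta=x$ gives

$$c\,(t'-t)\,Q(t)\ \ge\ \Phi(t')-\Phi(t)-\beta x\eta. \tag{9}$$

Also, with $\ell'=\ln(1+t/\beta)$, every $t<s_0$ satisfies

$$Q(t)+\Phi(t)=e^{-\ell}(e^{\ell-\ell'}+\ell')\ \ge\ e^{-\ell}(1+\ell). \tag{10}$$

We complete the distribution in two ways.

**An abrupt ending.** Let $Q=0$ from $s_0$ on. Then $Q+\Phi\ge e^{-\ell}\ell$ on $[0,s_0]$. Summing (9) shows that the second condition in (7) holds with $\pi=e^{-\ell}\ell-K\beta x\eta$. For this choice,

$$\pi-\int_0^\infty Q=\beta\eta(\ell-Kx).$$

Take $\beta=w/c$, so that $\ell=\ln(m-1)-x$ and $b=\beta\varepsilon\le\beta\eta$. If $\ell-Kx>1$, then $\ell>0$ and the first condition in (7) holds too. We have shown:

**Proposition 3.** *If $x>0$ and $(K+1)x<\ln(m-1)-1$, then $c_K(m)<x/(e^x-1)$.*

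**A gradual ending.** Proposition 3 accounts for the term $\ln(m-1)$. To obtain the additional 2, we attach a tail on which (9) remains true while $Q+\Phi$ stays constant.

Assume $x\le1$ and take $\ell=\ln(m-1)$. Then $\beta=we^{-x}/c$ and $b=\beta\varepsilon e^x$. Let $V_0>x$ solve $V_0(V_0-x)=e^x$. Since $1+x\le e^x$, we have $V_0-x\ge1$, and hence $V_0\le e^x$.

Starting from $V(s_0)=V_0$, let $V$ decrease according to $(2V-x)V'=-cV^2$. It reaches $x$ in finite time, because $V'\le-cx/2$. Set

$$Q=c\beta\,V(V-x)$$

until that time, and $Q=0$ afterwards. Then $Q$ is continuous at $s_0$. On the tail its density $p=-Q'=c^2\beta V^2$ is decreasing and satisfies

$$p=cQ+cx\sqrt{\beta p}. \tag{11}$$

For a step $t<t'$ within the tail, the monotonicity of $p$ gives

$$(t'-t)Q(t)-\int_t^{t'}Q=\iint_{t<r<r'<t'}p(r)\,dr\,dr'\ \ge\ \frac12\Big(\int_t^{t'}\sqrt p\Big)^2\ \ge\ x\int_t^{t'}\sqrt{\beta p}-\frac{\beta x^2}2.$$

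Multiply by $c$, and use (11) and $cx/2\le\eta$. The result is (9), provided that on the tail we define

$$\Phi(t)=e^{-\ell}(1+\ell)-Q(t).$$

This agrees with the earlier definition at $s_0$, and the lower bound in (10) now holds on the whole support.

At most one step crosses $s_0$, and splitting it there does not increase $C$. Summing (9) over at most $K+1$ steps proves the second condition in (7) with

$$\pi=e^{-\ell}(1+\ell)-(K+1)\beta x\eta.$$

For the first condition, changing variables to $V$ gives

$$\int_{s_0}^\infty Q=\beta\int_x^{V_0}\frac{(V-x)(2V-x)}V\,dV=\beta\Big(e^x-2x(V_0-x)+x^2\ln\frac{V_0}x\Big).$$

Since $e^{-\ell}=\beta ce^x=\beta(1+\eta)$, we find

$$\begin{aligned}\frac1\beta\Big(\pi-b-\int_0^\infty Q\Big)&=\eta\big(\ell-(K+1)x\big)-2\varepsilon e^x+2x(V_0-x)-x^2\ln\frac{V_0}x\\&\ge\eta\big(\ell-(K+1)x\big)+x-x^2\Big(3+\ln\frac1x\Big)\\&\ge\eta\Big[\ell+2-x\Big(K+8+2\ln\frac1x\Big)\Big].\end{aligned}$$

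The second line uses $2\varepsilon\le x$, $e^x\le1+2x$, $V_0-x\ge1$ and $\ln V_0\le1$. The third uses $x\ge\eta(2-x)$ and $x^2\le2x\eta$, both from (8).

Thus, for $x\le1$, we have $c_K(m)<c$ whenever $K<(\ell+2)/x-2\ln(1/x)-8$. For $x>1$, Proposition 3 gives

$$N(c,m)\ge\frac{\ln(m-1)-1}x-1\ge\frac{2+\ln(m-1)}x-4.$$

Combining these with Proposition 2 and $c/\varepsilon\le2/x$, we reach the main result.

**Theorem 4.** *In the model of Section 2, for every $m\ge2$ and every $c=x/(e^x-1)\in(0,1)$,*

$$\frac{2+\ln(m-1)}x-2\max\Big\{0,\ln\frac1x\Big\}-8\ \le\ N(c,m)\ \le\ \frac{2+\ln(m-1)}x+2.$$

The lower bound also holds if the time of each exit may be chosen at the previous one, since the times chosen during silence still form a fixed sequence.

When $K$ is fixed and $m$ is large, the additive constants matter, and a simpler schedule is useful. With probability $\varepsilon$, use only the exit 0. Otherwise use $t_j=(w/c)(c^{-j}-1)$ for $j=1,\dots,K$.

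For $s\le t_K$ we then have $G(s)\ge c$ and $h(s)\le b$, because rounding up multiplies $s+w/c$ by at most $1/c$. For $s>t_K$ we have $b-h(s)\ge b+\varepsilon t_K=\varepsilon wc^{-(K+1)}$. So (4) holds whenever $(m-1)c^{K+1}\le1-c$.

This and Proposition 3 give part (iv) below. Part (i) is Proposition 2 with $m=2$. Parts (ii) and (iii) follow by inverting Theorem 4, using $1-c\sim x/2$ for (ii).

**Corollary 5.**

*(i) $c_K(2)\ge1-1/K$ for every $K$.*

*(ii) For fixed $m\ge2$, $\ K(1-c_K(m))\to1+\frac12\ln(m-1)$ as $K\to\infty$.*

*(iii) If $K\to\infty$ and $(\ln m)/K\to x\in(0,\infty)$, then $c_K(m)\to x/(e^x-1)$.*

*(iv) $c_K(m)\ge\min\{\frac12,(2m)^{-1/(K+1)}\}$. For fixed $K$, $\ c_K(m)=m^{-1/(K+1)+o(1)}$ as $m\to\infty$.*

### 3.4. A Fixed Deadline

With one exit, an external timer ends the computation. Thus $1/c_1(m)$ is the most that a system can gain by deciding for itself when to stop. We can find it exactly.

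Choose $c$ so that $b=c/2$, that is, $(m-1)c^2=2(1-c)$. Let the only exit be $D$, with $G(s)=c(1-s)_+$ for $s>0$. Then $\mathbb E[D]=c/2$, so $b-h(s)=s$. Since $G(s)-c\ge-cs$, condition (4) holds.

For the converse, let the algorithm know at time 0 whether the instance is readable, which has probability $c$. On a readable instance, $z$ jumps from 0 to 1 at a uniform time in $[0,1]$. On the others it stays at 0. Let $\sigma$ wait for the jump on readable instances and stop immediately otherwise. Then $\mathbb E[z_\sigma-\sigma]=c/2=b$, while $\mathbb E[z_t]\le ct$ for every fixed $t$. So (3) applies, and solving for $c$ gives:

**Theorem 6.** *For every $m\ge2$,*

$$c_1(m)=\frac2{1+\sqrt{2m-1}}.$$

### 3.5. Watching Only the Confidence

Now allow stopping at any time, but let the policy see only the history of $a_t$ and its own random bits. Let $c_{\rm conf}(m)$ be the worst-case fraction of $\rho^*$ attained by such policies.

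Choose $c\in(0,1)$ with $(1-c)e^c=1-1/m$. Equivalently,

$$cb=e^{-c}-1+c. \tag{12}$$

The loss $y_t=1-z_t$ is a supermartingale in $[0,1]$. Following Ma and Tzamos (2023), we run a clock at speed $1/y_t$, and define the stopping times

$$\gamma(u)=\inf\Big\{t:\int_0^t\frac{ds}{y_s}>u\Big\}\le u.$$

A nonnegative supermartingale stays at zero once it or its left limit reaches zero. Before that time the clock is continuous and strictly increasing, and afterwards it is infinite. A change of variables therefore gives $\gamma(u)=\int_0^uy_{\gamma(r)}\,dr$.

Draw $U\in[0,1]$ with distribution function $F(u)=e^{c(u-1)}$, which has an atom at 0, and stop at $T=\gamma(U)$. As $F'+c(1-F)=c$, averaging over $U$ along any one path gives

$$\mathbb E_U[y_T+cT]=e^{-c}y_0+\int_0^1y_{\gamma(u)}\big(F'(u)+c(1-F(u))\big)\,du\le e^{-c}+c\,\gamma(1).$$

For any reference policy $\sigma$, optional sampling gives

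$$\mathbb E[(\gamma(1)-\sigma)_+]=\int_0^1\mathbb E\big[y_{\gamma(u)}1\{\gamma(u)\ge\sigma\}\big]\,du\le\mathbb E[y_\sigma].$$

Together these imply $\mathbb E[z_T-cT]\ge1-e^{-c}-c+c\,\mathbb E[z_\sigma-\sigma]$. By (12), this is (2). The rule depends on $\sigma$ only through the unit of time, so it has a single parameter to tune.

For the converse, let $S$ be exponential with rate $c$, and put $z_t=1\{S\le\min(t,1)\}$. At time 0 the algorithm knows whether $S\le1$, although its confidence does not show this. Let $\sigma=S$ if $S\le1$, and $\sigma=0$ otherwise. By (12),

$$\mathbb E[z_\sigma-\sigma]=\int_0^1(1-s)\,ce^{-cs}\,ds=b.$$

Given its random bits, a confidence-only policy has some time $t$ at which it gives up if $z$ is still 0. Conditionally on those bits,

$$\mathbb E[z_T]\le1-e^{-c\min(t,1)}=c\,\mathbb E[\min(S,t,1)]\le c\,\mathbb E[T].$$

So (3) applies once more, and the two bounds meet:

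**Theorem 7.** *For every $m\ge2$, $c_{\rm conf}(m)$ is the unique root in $(0,1)$ of*

$$(1-c)e^c=1-\frac1m.$$

Both $c_1(m)$ and $c_{\rm conf}(m)$ are asymptotic to $\sqrt{2/m}$. The confidence says how good the present answer is, but need not say whether more thought would improve it.

### 3.6. Faces and Zip Codes

Table 1 evaluates the bounds. A target of $c=0.9$ corresponds to $x\approx0.2071$.

*Table 1.* Worst-case fractions of the optimal rate, and the number of exits that guarantees 90%.

| Task | $m$ | Fixed deadline | Confidence only | $N(0.9,m)$ |
|---|---|---|---|---|
| Face or non-face | 2 | 73.2% | 76.8% | at most 10 |
| One digit | 10 | 37.3% | 39.2% | at most 21 |
| Zip code | $10^5$ | 0.45% | 0.45% | 55 to 66 |

The face detector of Póczos et al. (2009) applies two thresholds to a score at each stage. Suppose that the stages have fixed durations and the score is the posterior probability of a face given everything computed so far. Such policies include every deadline at the end of a stage. They also obey the converse in Section 3.5, where the posterior stays at $1/2$ until it jumps. Their worst-case fraction of the optimal rate therefore lies between 0.732 and 0.769.

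## 4. Discussion and Conclusion

Our results require that thinking never lowers the conditional expected reward. This holds for Bayes decisions, but trained early-exit networks need not improve monotonically on each input (Jazbec et al., 2023). Theorem 4 also counts exits without charging for the computation done at them. Its upper bound compresses any given policy, and does not say how to learn a good one.

Two gaps remain. The bounds in Theorem 4 differ by an additive term that is logarithmic in $1/(1-c)$, and we have only bracketed the worst case for two-threshold policies.

**Contributions:** For submartingale confidence in $[1/m,1]$, we determined how many exits are needed to keep a given fraction of the optimal reward rate, with the exact leading term and an additive error independent of $m$. This number is logarithmic in $m$ and does not depend on the length of the computation. We also found the exact worst-case cost of using a fixed deadline, and of looking only at the confidence.
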